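# Deep Nash Equilibria in Finite Games: Short Proofs of Existence and of Finite-Horizon Convergence under Stagewise Uniqueness, and a Counterexample to the Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arabneydi and Aghdam study games of $n$ identical players with finite state and action sets, coupled through empirical distributions. Their main result has two parts. First, a deep Nash equilibrium always exists. Second, for Lipschitz data and uniquely solvable dynamic programs, a mean-field strategy matches its cost up to $O(n^{-1/2})$.

We prove the first part in full, for finite-horizon and for discounted costs, by one application of Brouwer's theorem to an explicit map. The second part is false as stated. A polynomial example satisfying all its hypotheses has a gap of at least $n^{-1/3}/4$ for $n\ge3$, and Lipschitz examples converge arbitrarily slowly.

We give a short proof of what remains true on a finite horizon. The gap tends to zero if the data are continuous and the mean-field equation has exactly one solution at each time and distribution. Uniqueness for the recursion only as a whole is not enough. For Lipschitz data, the finite-horizon rate is recovered under an additional stability assumption.

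## I. Introduction

In a stochastic game with identical players, it is natural to seek an equilibrium in which everyone uses the same rule, based on the player's own state and the empirical distribution of all states. Arabneydi and Aghdam [1] call this distribution the *deep state*, and the equilibrium a *deep Nash equilibrium*. Their Theorem 2 states that one exists. Their Theorem 3 states that, under Lipschitz and uniqueness hypotheses, its cost is within $O(n^{-1/2})$ of the cost of a strategy that needs no communication. Their Theorems 4 and 5 are the discounted versions.

Existence results of this kind descend from Nash [2], and from Fink [3] and Takahashi [4], who use fixed points of set-valued maps. The proof in [1] computes transition probabilities of the deep state by convolving binomial laws, derives a best-response dynamic program, and applies a set-valued fixed-point theorem at each stage. Deng et al. [5] treat general discounted games by Brouwer's theorem. Their map contains the value of a strategy profile, so they must establish its continuity and then pass from fixed points to optimal policies. Höfer, Soner and Yılmaz [6] obtain symmetric equilibria when the one-step minimizers are unique.

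The principle that limits of finite-player equilibria are equilibria of the limit game goes back at least to Green [7]; see [8] for a recent dynamic version. The convergence theorem closest to ours is [6, Theorem 2.22], for strongly convex costs, small time steps and short horizons. Degenerate equilibria [9] and punishment strategies [10] are known to disturb the correspondence between finite and infinite populations.

In this paper, strategies and values are independent unknowns. The fixed-point map is then a polynomial followed by a projection and a minimum, and its fixed-point equation is the desired dynamic program. The ingredients are classical. The use of values as unknowns goes back to [4]. The projection is the standard device for variational inequalities [11], and it has been applied to Nash equilibria in [12], [13]. Convergence follows by using the compactness principle of [7] one stage at a time. Beyond elementary analysis and probability, we use only Brouwer's theorem: *a continuous map of a nonempty compact convex subset of a Euclidean space into itself has a fixed point.*

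Section II states the problems, and Section III describes one stage of the game. Sections IV and V treat the finite and infinite horizons. Section VI gives the counterexamples, and Section VII concludes.

## II. Problem Formulation

### A. Notation

The state set $\mathcal X$ and the action set $\mathcal U$ are finite. We write $\mathcal P(\cdot)$ for the probability simplex, $\|\cdot\|$ for the maximum norm, and $a_+=\max(a,0)$. The set of empirical distributions of $n$ states is $\mathcal E_n\subset\mathcal P(\mathcal X)$.

A *local law* is an element $\gamma=(\gamma(u|x))$ of the compact convex set $\mathcal G=\mathcal P(\mathcal U)^{\mathcal X}$. It is *greedy for* $q\in\mathbb R^{\mathcal X\times\mathcal U}$ if $\gamma(u|x)>0$ only when $u$ minimizes $q(x,\cdot)$. Equivalently, $\langle q,\gamma'-\gamma\rangle\ge0$ for all $\gamma'\in\mathcal G$. This is a closed condition on $(\gamma,q)$.

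### B. Model

There are $n\ge2$ players, whose initial states are independent with common law $m_1$. Player $i$ has state $x^i_t$ and action $u^i_t$ at time $t$. Let $d_t$ be the empirical distribution of the states, and $D_t$ that of the state-action pairs.

Player $i$ pays $c_t(x^i_t,u^i_t,D_t)\ge0$. Given the past, the players then move independently, player $i$ according to $P_t(\cdot\,|x^i_t,u^i_t,d_t)$. The functions $c_t$ and $P_t$ are defined for all distributions and do not depend on $n$. The cost from stage $t_0$ on is

$$
J_{n,t_0}=\mathbb E\sum_{t=t_0}^T c_t(x^i_t,u^i_t,D_t), \tag{1}
$$

and we omit $t_0$ when it equals 1. This covers the cooperative and non-cooperative costs of [1].

### C. Admissible strategies

Players randomize independently. Under *deep state sharing* (DSS), player $i$ may use $(x^i_t,d_1,\dots,d_t)$. Under *no sharing* (NS), she may use only $x^i_t$.

**Definition 1.** A DSS strategy used by all players is a *deep Nash equilibrium* (DNE) if at no stage can a player lower her expected remaining cost by deviating from that stage on.

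**Definition 2.** An NS strategy used by all players is a *sequential mean-field equilibrium* (SMFE) if

1. at every stage it is optimal for one player against the deterministic flow that it generates in an infinite population, and
2. for every $t_0$, the difference between its cost (1) and that of a DNE tends to zero as $n\to\infty$.

**Problem 1.** Construct a DNE.

**Problem 2.** Construct an SMFE.

### D. Main contributions

1. Theorems 1 and 4 prove the existence theorems [1, Theorems 2 and 4] at full strength, even against a deviator who sees the entire history. No transition formula, set-valued map or policy evaluation is needed.
2. Theorem 2 proves the SMFE assertion of [1, Theorem 3], with uniqueness understood stage by stage. It needs neither Lipschitz bounds nor uniqueness for finite $n$.
3. We do not prove the rates in [1, Theorems 3 and 5], because Proposition 1 shows that they are false. Theorem 3 restores the finite-horizon rate under an extra assumption.
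4. Proposition 2 shows that convergence itself can fail under the weaker, global reading of uniqueness.

## III. Dynamics of the Finite-Population Game

Fix $t$, $d\in\mathcal E_n$, $\gamma\in\mathcal G$ and $(x,u)$. Place $n$ players with empirical distribution $d$, and tag one in state $x$. She plays $u$, the others use $\gamma$, and everyone moves once. Let $D$ be the resulting state-action distribution, $x^+$ her new state and $d^+$ the new deep state.

If $d(x)=0$, let the tagged player be an *outsider*, who is not counted in $D$ or $d^+$. Such pairs $(x,d)$ never occur in play. The convention only lets us define functions on all of $\mathcal X\times\mathcal E_n$.

Any two placements differ by a relabelling of the players. Hence, for $W:\mathcal X\times\mathcal E_n\to\mathbb R$, the array

$$
Q^n_t[d,\gamma,W](x,u)=\mathbb E\big[c_t(x,u,D)+W(x^+,d^+)\big] \tag{2}
$$

is well defined. It is a finite sum over outcomes, and so a polynomial in $(\gamma,W)$. The existence proof needs nothing more.

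For the limit $n\to\infty$, define

$$
(m\otimes\gamma)(x,u)=m(x)\gamma(u|x),\qquad
f_t(m,\gamma)=\sum_{x,u}m(x)\gamma(u|x)P_t(\cdot\,|x,u,m).
$$

**Lemma 1.** *There is a constant $K$, depending only on $|\mathcal X|$ and $|\mathcal U|$, such that*

$$
\mathbb E\|D-d\otimes\gamma\|+\mathbb E\|d^+-f_t(d,\gamma)\|\le K/\sqrt n ,
$$

*both in the experiment above and when all $n$ players use $\gamma$.*

*Proof.* When all use $\gamma$, each coordinate of $D$ and $d^+$ is an average of $n$ independent indicators. Its mean is the corresponding coordinate of $d\otimes\gamma$ or $f_t(d,\gamma)$, and its variance is at most $1/n$. Changing one player's action and move alters it by at most $1/n$. ∎

## IV. Finite Horizon

### A. Solution of Problem 1

We seek local laws $g_t(d)\in\mathcal G$ and values $V_t(x,d)$, with $V_{T+1}=0$. Writing $q_{t,d}=Q^n_t[d,g_t(d),V_{t+1}]$, we require for all $t\le T$, $d$ and $x$ that

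$$
g_t(d)\text{ is greedy for }q_{t,d},\qquad V_t(x,d)=\min_u q_{t,d}(x,u). \tag{3}
$$

A player's one-stage objective is affine in her own mixed action. So (3) is exactly the best-response equation of [1], imposed on all players at once.

**Theorem 1.** *For every $n$ and $T$, system (3) has a solution. For every solution, the strategy $u^i_t\sim g_t(d_t)(\cdot\,|x^i_t)$ is a DNE with cost-to-go $V_t(x^i_t,d_t)$.*

*Proof.* Let $C$ bound the finitely many stage costs, and let $\Pi$ be the Euclidean projection onto $\mathcal G$. The pairs $(g,V)$ with $g_t(d)\in\mathcal G$ and $0\le V_t\le(T+1-t)C$ form a compact convex set. The continuous map

$$
g_t(d)\mapsto\Pi\big(g_t(d)-q_{t,d}\big),\qquad V_t(x,d)\mapsto\min_u q_{t,d}(x,u) \tag{4}
$$

sends this set into itself, so it has a fixed point. The equation $\gamma=\Pi(\gamma-q)$ says that $\langle q,\gamma'-\gamma\rangle\ge0$ for all $\gamma'\in\mathcal G$. Thus the fixed point solves (3).

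Now take any solution, and let all players except $i$ follow $g$. Let $H_t$ consist of all states up to time $t$ and all earlier actions. Given $H_t$ and $u^i_t$, stage $t$ is the experiment that defines (2). Whatever strategy player $i$ uses,

$$
\mathbb E\big[c_t(x^i_t,u^i_t,D_t)+V_{t+1}(x^i_{t+1},d_{t+1})\,\big|\,H_t\big]
=\mathbb E\big[q_{t,d_t}(x^i_t,u^i_t)\,\big|\,H_t\big]\ge V_t(x^i_t,d_t), \tag{5}
$$

with equality if she follows $g$. Start from any history $H_{t_0}$, take expectations and sum over $t\ge t_0$. Her expected remaining cost is at least $V_{t_0}(x^i_{t_0},d_{t_0})$, and following $g$ attains this bound. ∎

The conclusion holds at every full history. It therefore holds under any belief about the unobserved states, on or off the equilibrium path.

### B. Solution of Problem 2

In the infinite population, (2) is replaced by

$$
\hat Q_t[m,\gamma](x,u)=c_t(x,u,m\otimes\gamma)+\sum_yP_t(y|x,u,m)\,\hat V_{t+1}\big(y,f_t(m,\gamma)\big). \tag{6}
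$$

The mean-field recursion of [1] sets $\hat V_{T+1}=0$ and requires, for all $t\le T$, $m\in\mathcal P(\mathcal X)$ and $x$, that

$$
s_t(m)\text{ is greedy for }\hat Q_t[m,s_t(m)],\qquad \hat V_t(x,m)=\min_u\hat Q_t[m,s_t(m)](x,u). \tag{7}
$$

A solution defines the NS strategy

$$
u^i_t\sim s_t(m_t)(\cdot\,|x^i_t),\qquad m_{t+1}=f_t(m_t,s_t(m_t)). \tag{8}
$$

Put $M_t=m_t\otimes s_t(m_t)$. Let $\hat J_{n,t_0}$ be the cost (1) under (8). For each $n$, choose any solution $(g^n,V^n)$ of (3), and let $J^*_{n,t_0}$ be its cost.

**Assumption 1.** The functions $P_t$ and $c_t$ are Lipschitz in their distribution arguments.

**Assumption 2 (stagewise uniqueness).** Recursion (7) has a solution such that, for every $t$ and $m$, the law $s_t(m)$ is the only $\gamma$ that is greedy for $\hat Q_t[m,\gamma]$.

Theorem 3 of [1] supposes Assumption 1 and that (3) and (7) are uniquely solvable. It asserts that (8) is an SMFE and that $|J^*_n-\hat J_n|=O(n^{-1/2})$. In [1, Corollary 1], equation (7) is treated as a fixed-point equation for each given $t$ and $m$. Assumption 2 is uniqueness in that sense. The other possible reading is examined in Example 2.

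**Theorem 2.** *Let $P_t$ and $c_t$ be continuous, and let Assumption 2 hold. Then (8) is an SMFE. Moreover, $J^*_{n,t_0}-\hat J_{n,t_0}\to0$ for every $t_0$ and every choice of the solutions $(g^n,V^n)$.*

*Proof.* Against the deterministic flow $(m_t,M_t)$, inequality (5) holds with $\hat V$ in place of $V$, by (7). Summing it gives the first requirement of Definition 2.

*Backward step.* We show that, for all $t$, $x$ and $m$,

$$
g^n_t(d)\to s_t(m)\quad\text{and}\quad V^n_t(x,d)\to\hat V_t(x,m)\qquad\text{as }n\to\infty,\ d\to m,\ d\in\mathcal E_n. \tag{9}
$$

Suppose the statement about values holds at time $t+1$, as it does at $T+1$. Take any sequence of pairs $(n,d)$ as in (9) along which $g^n_t(d)$ converges, say to $\gamma$. By Lemma 1 and continuity, $D\to m\otimes\gamma$ and $d^+\to f_t(m,\gamma)$ in probability. The law of $x^+$ tends to $P_t(\cdot\,|x,u,m)$. Costs and values are bounded uniformly in $n$, so

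$$
Q^n_t[d,g^n_t(d),V^n_{t+1}]\to\hat Q_t[m,\gamma].
$$

Greediness passes to the limit, and Assumption 2 gives $\gamma=s_t(m)$. The minima over $u$ then converge to $\hat V_t(x,m)$. Since $\mathcal G$ is compact, this proves (9).

*Forward step.* Under either strategy, $d_1\to m_1$ in probability. Suppose $d_t\to m_t$ in probability. The local law in use, which is $g^n_t(d_t)$ or $s_t(m_t)$, tends to $s_t(m_t)$ in probability by (9). Lemma 1, applied given the current states, yields $D_t\to M_t$ and $d_{t+1}\to m_{t+1}$ in probability.

By symmetry, each player's expected cost equals the expected population average:

$$
\mathbb E\,c_t(x^i_t,u^i_t,D_t)=\mathbb E\,\Gamma_t(D_t),\qquad \Gamma_t(M):=\sum_{x,u}M(x,u)c_t(x,u,M). \tag{10}
$$

Hence $J^*_{n,t_0}$ and $\hat J_{n,t_0}$ both tend to $\sum_{t\ge t_0}\Gamma_t(M_t)$. ∎

**Remark 1.** The proof of the rate in [1] breaks in its Appendix E. The minimizations defining $V_t$ and $\hat V_t$ are compared there as if the opponents used the same local law in both. In fact they use $g^n_t(d)$ in one and $s_t(m)$ in the other. Uniqueness makes these laws close, but it does not say how close.

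The following condition supplies the missing estimate. It concerns only the limit problem, and is a form of calmness in the sense of [14].

**Assumption 3 (stability).** Recursion (7) has a solution for which there is a constant $L$ with the following property. For all $t$, $m$ and $x$, whenever $\gamma$ is greedy for an array $q$,

$$
\big|\min_u q(x,u)-\hat V_t(x,m)\big|\le L\,\big\|q-\hat Q_t[m,\gamma]\big\|.
$$

**Theorem 3.** *Under Assumptions 1 and 3, $|J^*_n-\hat J_n|=O(n^{-1/2})$, uniformly over the solutions of (3).*

*Proof.* See Appendix A. ∎

## V. Infinite Horizon

Let $P$ and $c$ be independent of time, and discount the costs by $\beta\in(0,1)$. The Bellman equation is (3) without time indices, with $q_d=Q^n[d,g(d),\beta V]$. The discounted mean-field equation is obtained from (6) and (7) in the same way.

**Theorem 4.** *For every $n$, the Bellman equation has a solution, and every solution is a DNE of the discounted game.*

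*Proof.* The map (4) preserves the set where $g(d)\in\mathcal G$ and $0\le V\le C/(1-\beta)$, so it has a fixed point. For any solution, (5) holds with $\beta V$ in place of $V_{t+1}$. Multiply by $\beta^{t-t_0}$, take expectations and sum. The remainder vanishes because $V$ is bounded. ∎

**Remark 2.** The argument in [1] lets $T\to\infty$ and appeals to contraction. Contraction is not automatic, since the opponents' law changes between iterations, and value iteration can cycle in general-sum games [15]. The proof above avoids this step.

## VI. Counterexamples

Both examples have deterministic, uncoupled dynamics and costs of the form $c_t(x,u,d)$. They therefore belong to the model of [1].

In both, $\mathcal U=\{0,1\}$. At a given state, let $p$ be the probability of action 1. Let $\Delta(p)=q(x,1)-q(x,0)$ be the extra cost of that action when the others use $p$. Greediness means

$$
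p>0\ \Rightarrow\ \Delta(p)\le0,\qquad p<1\ \Rightarrow\ \Delta(p)\ge0. \tag{11}
$$

If $\Delta$ is continuous and strictly increasing, exactly one $p$ satisfies (11).

**Example 1.** Let $\mathcal X=\{*,0,1\}$, with everyone starting at $*$. A player at $*$ moves to state $u$, and the states 0 and 1 are absorbing. Let $h:[0,1]\to[0,1]$ be strictly increasing and 1-Lipschitz, with $h(0)=0$. Set

$$
c(*,u,d)=u\,(1-d(*)),\qquad c(x,u,d)=u+x\,h(d(1))+1-d(1)\quad(x=0,1).
$$

Take either the discount factor $\beta=1/2$, or the horizon $T=2$ with $c_2(*,u,d)$ replaced by $u$.

A player who enters state 1 lowers everyone's cost, including her own, by $1/n$ through the term $1-d(1)$. The infinite population ignores this incentive. If $h$ is flat at zero, the incentive moves many players.

Assumption 1 holds. The map $f(\cdot,\gamma)$ is nonexpansive, because $f(m,\gamma)(1)=(1-p)m(1)+p(1-m(0))$ with $p=\gamma(1|*)$, and similarly for state 0. So the additional hypothesis $\beta K^m<1$ of [1, Theorem 5] holds with $K^m=1$.

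**Proposition 1.** *In both versions of Example 1, the mean-field equation and the $n$-player equation, for every $n\ge2$, have unique solutions. The solutions are also unique stage by stage. Moreover:*

*(a) If $h(z)=z^3/3$, then $\hat J_n-J^*_n\ge n^{-1/3}/4$ for all $n\ge3$.*

*(b) For every positive sequence $\varepsilon_n\to0$, there is an admissible $h$ with $\hat J_n-J^*_n\ge\varepsilon_n$ for all large $n$.*

*Proof.* In states 0 and 1, and at the last stage when $T=2$, action 1 merely costs the player one more unit. So action 0 is forced there. After one step nobody moves again. A player at $*$ who plays $u$ therefore has continuation cost $u\,h(Z)+1-Z$, where $Z=d^+(1)$. This holds in both versions, since $\sum_{k\ge1}2^{-k}=1$.

In the infinite population, at state $*$,

$$
\Delta(p)=1-m(*)+h\big(m(1)+m(*)p\big).
$$

This is nonnegative, and it is positive for $p>0$. So $p=0$ is the only solution for every $m$, and $\hat J_n=1$.

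With $n$ players, an outsider at $*$ has $\Delta\ge1$. If $d(*)>0$, then

$$
\Delta(p)=1-d(*)-\frac1n+\mathbb E\,h\Big(d(1)+\frac{B+1}n\Big),\qquad B\sim\mathrm{Bin}(nd(*)-1,\,p).
$$

For $d(*)<1$ this is positive, so $p=0$. For $d(*)=1$ it is continuous and strictly increasing, so (11) has a unique solution $p_n$. This proves uniqueness. Evaluating action 0 at the initial state gives $J^*_n\le1-(n-1)p_n/n$, and hence

$$
\hat J_n-J^*_n\ge p_n/2 .
$$

We claim that

$$
1/n\le a\le1/2\quad\text{and}\quad h(2a)<1/(2n)\qquad\Longrightarrow\qquad p_n>a. \tag{12}
$$

Let $Z=(B+1)/n$ with $B\sim\mathrm{Bin}(n-1,a)$. Then $\mathbb E(Z-a)^2\le a/n+1/n^2\le2a/n$. Since $(Z-3a)^2\ge0$,

$$
h(Z)\le h(2a)+(Z-2a)_+\le h(2a)+\frac{(Z-a)^2}{4a}.
$$

Thus $\Delta(a)=\mathbb Eh(Z)-1/n<0$. So $\Delta$ is negative on $[0,a]$, and (11) gives (12).

For (a), take $a=n^{-1/3}/2$, so that $h(2a)=1/(3n)$.

For (b), put $a_n=1/n+2\sup_{k\ge n}\varepsilon_k$ and $h(z)=\sum_{k\ge1}2^{-k}(z-2a_k)_+$. This function is admissible because $a_k$ decreases to zero. For large $n$ we have $a_n\le1/2$ and $h(2a_n)\le2^{-n}<1/(2n)$. By (12), the gap is at least $a_n/2\ge\varepsilon_n$. ∎

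The mean-field strategy in Example 1 is constant. Assuming that it is smooth would therefore not save the rate.

The next example concerns the weaker hypothesis that the whole recursion (7) has exactly one solution. A single stage may then have several solutions, of which only one can be extended to earlier times.

**Example 2.** Let $\mathcal X=\{0,1,2\}$ and $T=3$, with everyone starting in state 1. Put $\theta=1/\sqrt2$ and

$$
\psi(d)=\min\{d(1)/\theta,\ d(2)/(1-\theta)\}.
$$

Only players in state 1 at times 1 and 2 have a real choice. In every other case, the action does not affect the motion and $u$ is added to the cost, which forces action 0. Apart from that charge, the rules are as follows.

- At $t=1$ there is no cost. A player in state 1 moves to state $u$, and the others stay.
- At $t=2$, with $z=d(1)$, a player in state 1 pays $\psi(d)+u(\theta-z)_++(1-u)(z-\theta)_+$ and moves to state $2-u$. The others move to state 0 at no cost.
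- At $t=3$, with $w=d(1)$, players in state 0 pay $(1-2w)_+$, and the others pay $w$.

**Proposition 2.** *Example 2 satisfies Assumption 1. Recursion (7) has exactly one solution, and so does (3) for every $n\ge2$. Nevertheless, $\hat J_n\to1/3$, whereas $J^*_n\ge\theta/2>1/3$ for all $n\ge7$.*

*Proof.* See Appendix B. ∎

## VII. Conclusions

For finite state and action sets, deep Nash equilibria come from one explicit Brouwer map and a telescoping sum. On a finite horizon, continuity and stagewise uniqueness imply that the mean-field strategy has asymptotically the same cost. Even with Lipschitz data, these hypotheses give no rate, while Assumptions 1 and 3 give $n^{-1/2}$. The discounted rate of [1, Theorem 5] fails as well. We have not determined whether convergence without a rate holds under the hypotheses of that theorem.

## Appendix A: Proof of Theorem 3

The implied constants depend only on the model, $T$ and $L$. For $d\in\mathcal E_n$ and $m\in\mathcal P(\mathcal X)$, put $\eta=\|d-m\|+n^{-1/2}$. The maps $m\mapsto m\otimes\gamma$ and $m\mapsto f_t(m,\gamma)$ are Lipschitz uniformly in $\gamma$. Lemma 1 therefore gives

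$$
\mathbb E\|D-m\otimes\gamma\|+\mathbb E\|d^+-f_t(m,\gamma)\|=O(\eta). \tag{13}
$$

We show by backward induction that $|V^n_t(x,d)-\hat V_t(x,m)|=O(\eta)$ for all $n,x,d,m$. This is trivial at time $T+1$. Assume it at time $t+1$, and let $\gamma=g^n_t(d)$. In the expression (2) for $q_{t,d}$, replace in turn

- $D$ by $m\otimes\gamma$,
- $V^n_{t+1}(x^+,d^+)$ by $\hat V_{t+1}(x^+,f_t(m,\gamma))$,
- the law of $x^+$ by $P_t(\cdot\,|x,u,m)$.

The first error is $O(\eta)$ by (13) and Assumption 1. The second is $O(\eta)$ by (13) and the induction hypothesis. The third is $O(\eta)$ by Assumption 1 and the boundedness of $\hat V$. So $\|q_{t,d}-\hat Q_t[m,\gamma]\|=O(\eta)$. Since $\gamma$ is greedy for $q_{t,d}$, Assumption 3 completes the induction.

Put $J_\infty=\sum_xm_1(x)\hat V_1(x,m_1)$, which equals $\sum_t\Gamma_t(M_t)$ by (7). Since $\mathbb E\|d_1-m_1\|=O(n^{-1/2})$,

$$
J^*_n=\mathbb E\,V^n_1(x^i_1,d_1)=J_\infty+O(n^{-1/2}).
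$$

Under (8), apply (13) successively with $m=m_t$ and $\gamma=s_t(m_t)$. This gives $\mathbb E\|D_t-M_t\|=O(n^{-1/2})$ for all $t$. Each $\Gamma_t$ is Lipschitz, so (10) yields $\hat J_n=J_\infty+O(n^{-1/2})$. ∎

## Appendix B: Proof of Proposition 2

The costs are continuous and piecewise linear, so Assumption 1 holds.

*Infinite population.* At time 2, with $z=m(1)$, a player in state 1 has $\Delta=\theta-z$. Thus $w=0$ if $z<\theta$, and $w=z$ if $z>\theta$. On the segment $z=\theta$, this stage allows any $w\in[0,\theta]$, and $w$ determines the local law. Put

$$
\Lambda(m)=\hat V_2(1,m)-\hat V_2(0,m)=\psi(m)+w-(1-2w)_+ .
$$

This is negative for $z<\theta$ and positive for $z>\theta$. On the segment it is strictly increasing in $w$, and it vanishes at $w=(1-\psi(m))/3$.

At time 1 we have $\Delta(p)=\Lambda(m^+)$, where $m^+(1)=p\,m(1)$ and $m^+(2)=m(2)$. By (11), there are two cases.

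- If $m(1)\le\theta$, the only candidate is $p=1$. It requires $\Lambda(m)\le0$.
- If $m(1)>\theta$, the only candidate is $p=\theta/m(1)$. It requires $\Lambda(m^+)=0$.

The second case reaches every point of the segment except $(0,\theta,1-\theta)$. At that point $\psi=1$, and the first case forces $w=0$. So $w=(1-\psi)/3$ on the whole segment. Conversely, this choice meets both requirements. Hence (7) has exactly one solution.

Along (8), we have $m_2=(1-\theta,\theta,0)$ and $w=1/3$. The limiting cost is zero at times 1 and 2, and it is $1/3$ at time 3. Lemma 1 and (10) give $\hat J_n\to1/3$.

*Finite population.* At time 2, a player in state 1 has $\Delta=\theta-z+1/n$. This is nonzero because $\theta$ is irrational. An outsider has $\Delta=\theta>0$. So the solution at this stage is unique, and

$$
\big(V_2(1,d),\,V_2(0,d)\big)=
\begin{cases}
\big(\psi(d)+(z-\theta)_+,\ 1\big), & z<\theta+1/n,\\[2pt]
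\big(\psi(d)+z,\ 0\big), & z>\theta+1/n.
\end{cases}
$$

Fix $d(2)$, which the first move does not change, and call these two values $v_1(z)$ and $v_0(z)$. Then $v_1$ is nondecreasing and $v_0$ is nonincreasing.

At time 1, an outsider in state 1 has $\Delta=-1$. Otherwise,

$$
\Delta(p)=\mathbb E\Big[v_1\Big(\frac{B+1}n\Big)-v_0\Big(\frac Bn\Big)\Big],\qquad B\sim\mathrm{Bin}(nd(1)-1,\,p).
$$

The integrand is nondecreasing in $B$. It is negative at $B=0$, because $1/n<\theta$. So $\Delta$ is either a negative constant or strictly increasing, and (11) has exactly one solution.

Finally, let all players start in state 1, and let $n\ge7$. Then $1-2/n>\theta$, so $\Delta(0)<0<\Delta(1)=1$. In equilibrium the two actions therefore have the same cost, and

$$
2J^*_n=\mathbb E\Big[v_1\Big(\frac{B+1}n\Big)+v_0\Big(\frac Bn\Big)\Big].
$$

If $B/n<\theta+1/n$, the second term equals 1. Otherwise the first term exceeds $\theta$. Hence $J^*_n\ge\theta/2$. ∎
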